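\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{enumitem}
\usepackage[round]{natbib}
\setlist{nolistsep}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PM}{\mathcal{P}_M}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bl}{\operatorname{bl}}
\newcommand{\eps}{\varepsilon}

\title{Manipulation of the Gale-Shapley Algorithm\\ using Few Divorces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Gon14} has shown that $n$ women who know the preferences of $n$ men can steer the men-proposing Gale-Shapley algorithm to any perfect matching that is acceptable to the men. Besides reordering their lists, they need either $n-1$ blacklist entries in total or $n-1$ \emph{divorces}, where a divorce is the rejection of a partner after the algorithm has converged. Both bounds are tight. We ask how many divorces a \emph{given} market requires.

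In balanced random markets, the answer is two. Let preferences come from independent scores whose densities are bounded above and below by positive constants, and let the target be either the women-optimal stable matching or a perfect matching fixed in advance. With high probability, two divorces are necessary and sufficient, whereas blacklists need $\Omega(n/\log n)$ entries for the first target and $\Omega(n)$ for the second.

In arbitrary markets, the answer is hard even to approximate: for every $\eps>0$, it is NP-hard to distinguish instances in which one divorce suffices from instances that need $n^{1-\eps}$. In contrast, the minimum number of blacklist entries can be computed in $O(n^2)$ time. Both results rest on an exact combinatorial description of what can be forced with $k$ divorces.
\end{abstract}

\noindent\textbf{Keywords}: Matching; Deferred Acceptance; Manipulation; Divorce; Random Markets

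\section{Introduction}

The algorithm of \citet{GS62} finds a stable matching between a set $W$ of women and a set $M$ of men. When the men propose, it returns the stable matching that is best for every man and worst for every woman \citep{MW71}. The women therefore have a reason to misreport. \citet{GS85} have shown that they can obtain the $W$-optimal stable matching by \emph{blacklisting} men, that is, by declaring them unacceptable.

\citet{Gon14} has determined how much blacklisting this takes in the worst case. If $|W|=|M|=n$, and the women know the men's lists and may reorder their own, then $n-1$ blacklist entries suffice to force any perfect matching that the men find acceptable. He has also introduced a dynamic counterpart of a blacklist.

\begin{defn}[Divorce]
After the algorithm has converged, a woman \emph{divorces} her partner by rejecting him. He continues down his list, and the algorithm runs until it converges again.
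\end{defn}

Divorces and blacklists can simulate each other, and their worst-case costs are equal: $n-1$ divorces always suffice and are sometimes needed \citep[Proposition~8 and Theorems~9 and~10]{Gon14}. The lower bound, however, comes from a single cyclic profile. We ask how many divorces are needed in a given market, and find that the two instruments behave very differently.

\begin{thm}[Weaker version of Theorem~\ref{random}]
Let $n$ women and $n$ men have independent, uniformly random, complete preference lists, and let the women know all lists and coordinate their reports. With probability tending to $1$, both of the following hold.
\begin{enumerate}
\item Without blacklists, the women can force the $W$-optimal stable matching with two divorces, and cannot do so with fewer.
\item Without divorces, they need $\Omega(n/\log n)$ blacklist entries to force it.
\end{enumerate}
\end{thm}

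The resulting manipulation is hard to notice. Every woman submits her true list with at most six men moved to the top. Only twice in the whole run does a woman give up a suitor without having another one, and the two divorces are by different women. The same holds for a perfect matching fixed in advance, and for markets in which each pair has its own score distribution, provided that scores are independent and their densities are bounded above and below.

One might now hope for an algorithm that finds a short manipulation whenever one exists. Our second result rules this out unless $\mathrm{P}=\mathrm{NP}$.

\begin{thm}[Informal version of Theorem~\ref{hard}]
For every fixed $\eps>0$, given the men's lists and a target perfect matching, it is NP-hard to distinguish between the case in which one divorce suffices and the case in which at least $n^{1-\eps}$ are needed.
\end{thm}

There is little room at either end of this gap. Whether zero divorces suffice can be decided efficiently \citep{KM09}, and $n-1$ always do. Thus, up to a factor of $n^{\eps}$, the worst-case guarantee of $n-1$ is the best that an efficient algorithm can offer even on instances that need a single divorce.

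In Section~\ref{schedules} we characterize the matchings that can be forced with $k$ divorces. Sections~\ref{sec-random} and~\ref{sec-hard} state the two results and outline their proofs. Full proofs are in the appendix.

\section{Additional Related Work}

\citet{KM09} show that a perfect matching can be forced by complete lists exactly when a certain reachability condition holds. This is the case $k=0$ of our Theorem~\ref{char}, and our way of turning a spanning forest into preference lists is theirs. They also show that forcing a \emph{partial} matching by complete lists is NP-complete \citep{KM10}. In our hardness result the target is fully specified, and the difficulty lies in choosing the intermediate matchings. \citet{VG17} and \citet{DST18} show that stability-preserving manipulations by complete lists can be carried out with each manipulator promoting a single man. Our bound on the number of promoted men is in the same spirit.

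Balanced random markets are known to be sensitive to small interventions. Removing one woman reverses the men's advantage \citep{AKL17}, and a single woman who truncates her list brings the women's expected ranks down to polylogarithmic \citep{Kup20}. These results concern ranks rather than a prescribed matching. Closest to our question, \citet{NNV21} consider women who reject everyone but their best stable partner. They show that in a uniformly random market, the expected number of such women needed to obtain exactly the $W$-optimal stable matching is $(\frac12+o(1))\ln n$. They count manipulating women, each of whom may have a long blacklist. We let all women reorder their lists, and count individual divorces.

A divorce resembles the breakmarriage operation of \citet{MW71}. There, the woman waits for a man whom she prefers to her former partner, while here she accepts the first man who comes. The word ``divorce'' is also used for an unrelated operation, due to Knuth, which swaps partners along a blocking pair \citep[see][]{Chen19}.

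\section{Model and Preliminaries}

Throughout, $|W|=|M|=n$. A \emph{preference list} is an ordered subset of the other side, and the participants missing from it form its owner's \emph{blacklist}. A list is \emph{complete} if this blacklist is empty. We write $w\succ_m w'$ if $m$ prefers $w$ to $w'$, and $\mu(p)$ for the partner of a participant $p$ in a matching $\mu$. A matching is \emph{stable} if nobody has a blacklisted partner and no woman and man prefer each other to their situations in it.

\begin{defn}[The Gale-Shapley Algorithm]
The algorithm proceeds in \emph{nights}. Each night, every man approaches the first woman on his list who has not rejected him, if there is one. Every woman \emph{holds} her favourite non-blacklisted suitor, if there is one, and rejects the others. The algorithm converges on the first night without rejections, and matches every woman with the man she holds.
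\end{defn}

\begin{thm}[\citealp{GS62,DF81}]\label{timing}
The algorithm returns the $M$-optimal stable matching. The outcome is the same if the men make their approaches one at a time, in any order.
\end{thm}

Exchanging the roles of the sides gives the $W$-optimal stable matching.

\begin{defn}[The Algorithm with Divorces; \citealp{Gon14}]
\emph{Season} $0$ is a run of the Gale-Shapley algorithm. If some women ask for a divorce at the end of season $t-1$, then one of them rejects her partner, and season $t$ continues the algorithm from that state until it converges. Otherwise the run ends. Preference lists remain fixed throughout, while requests for divorce may depend on the history.
\end{defn}

An \emph{instance} consists of a profile $\PM$ of men's lists and a perfect matching $\mu$, the \emph{target}, in which no man has a blacklisted partner. The \emph{route} of a man $m$ is the part of his list up to and including $\mu(m)$. He \emph{envies} $w$ if $w\succ_m\mu(m)$.

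\begin{defn}[Divorce Number; Blacklist Number]\leavevmode
\begin{enumerate}
\item $\dv(\PM,\mu)$ is the least number of divorces in a run that yields $\mu$, over all complete lists and divorce strategies for the women.
\item $\bl(\PM,\mu)$ is the least total size of the women's blacklists, over all women's lists for which the algorithm without divorces yields $\mu$.
\end{enumerate}
\end{defn}

\begin{ex}[The cyclic instance]\label{cyclic}
Place the women on a circle. Let each man's route start at a different woman and run clockwise through all $n$ women. \citet{Gon14} shows that here $\dv=\bl=n-1$, and that neither number exceeds $n-1$ in any instance.
\end{ex}

\section{Schedules}\label{schedules}

We first remove the women's lists from the problem. Let $\nu_0,\dots,\nu_k$ be perfect matchings, to be thought of as the states at the ends of the seasons. A man $m$ \emph{leaves} a woman $w$ in season $0$ if $w\succ_m\nu_0(m)$, and in season $t\ge1$ if
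\[
\nu_{t-1}(m)\succeq_m w\succ_m\nu_t(m).
\]
Let $D_t$ be the directed graph on $W$ with an arc $\nu_t(m)\to w$ whenever $m$ leaves $w$ in season $t$.

\begin{defn}[Schedule]
Perfect matchings $\nu_0,\dots,\nu_k$ and women $h_1,\dots,h_k$ form a \emph{$k$-schedule} for $(\PM,\mu)$ if all of the following hold.
\begin{enumerate}[label=(S\arabic*)]
\item $\nu_0(m)\succeq_m\nu_1(m)\succeq_m\dots\succeq_m\nu_k(m)=\mu(m)$ for every man $m$.
\item In $D_0$, every woman is reachable from a woman whom nobody leaves in season $0$.
\item For every $t\ge1$, exactly one man leaves $h_t$ in season $t$, namely $\nu_{t-1}(h_t)$. Moreover, every woman $w$ with $\nu_t(w)\ne\nu_{t-1}(w)$ is reachable from $h_t$ in $D_t$.
\end{enumerate}
\end{defn}

\begin{thm}[Characterization]\label{char}
The women can force $\mu$ with complete lists and exactly $k$ divorces if and only if a $k$-schedule exists. Given a $k$-schedule, suitable strategies can be computed in polynomial time. In these, the $t$th divorce is by $h_t$, and each woman's list is obtained from any prescribed complete list by moving at most $2k+2$ men to the top.
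\end{thm}

The case $k=0$ already determines the blacklist number. The \emph{envy graph} has an arc $\mu(m)\to w$ whenever $m$ envies $w$. Let $e(w)$ be the number of men who envy $w$. A \emph{source component} is a strongly connected component that no arc enters.

\begin{cor}[Blacklists]\label{blacklists}
$\bl(\PM,\mu)=\sum_S\min_{w\in S}e(w)$, where $S$ ranges over the source components of the envy graph. In particular, $\bl(\PM,\mu)$ can be computed in $O(n^2)$ time.
\end{cor}

\begin{cor}[When one divorce is not enough]\label{obstruction}
Let $n\ge2$. If for every ordered pair $(w,w')$ of distinct women there is a man $m$ with $w\succ_m w'\succ_m\mu(m)$, then $\dv(\PM,\mu)\ge2$.
\end{cor}

\section{Random Markets}\label{sec-random}

\begin{defn}[Bounded Random Market]
Let $K\ge1$. In a \emph{$K$-bounded random market}, each participant gives each participant on the other side a \emph{score} in $[0,1]$, and ranks them all by increasing score. The $2n^2$ scores are independent. Each has a density that lies between $1/K$ and $K$ on $[0,1]$ and may depend on the pair and on $n$.
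\end{defn}

The case $K=1$ is the uniformly random market. For another example, start from arbitrary scores, such as those of the cyclic instance. Independently redraw each score uniformly from $[0,1]$ with probability $\eps$, and otherwise from a subinterval of length $\eps$ that contains it. The result is $(1/\eps)$-bounded.

\begin{thm}[Two Divorces]\label{random}
Fix $K\ge1$, and consider a $K$-bounded random market with $n$ women and $n$ men. Let $\mu$ be either (a) a perfect matching fixed in advance, or (b) the $W$-optimal stable matching. With probability $1-o(1)$ as $n\to\infty$, all of the following hold.
\begin{enumerate}
\item $\dv(\PM,\mu)=2$.
\item The women can force $\mu$ by two divorces of distinct women, with every woman submitting her true list with at most six men moved to the top.
\item $\bl(\PM,\mu)=\Omega(n)$ in case (a), and $\bl(\PM,\mu)=\Omega(n/\log n)$ in case (b).
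\end{enumerate}
Furthermore, given the scores and $\mu$, a polynomial-time algorithm finds the strategies of Part~2 with probability $1-o(1)$.
\end{thm}

\begin{remark}
The theorem concerns one target at a time, and makes no claim about other targets chosen after the lists are seen. In the uniformly random market the algorithm needs only the lists, since it can sample scores consistent with them.
\end{remark}

\subsection{Proof Outline of Theorem~\ref{random}}

Every season has a woman whom no man can travel past. In season $0$ she is the last woman to be approached, and in each later season she is the woman who has just divorced. With only two seasons, a man is stuck if his route meets these two women in the order in which they play this role. Such a man exists for every choice of the two women, which gives the lower bound.

With three seasons, we can give the role to women $a$, $b$, and then $a$ again. No route contains these in order, since no route contains $a$ twice. The plan is that the men who envy $a$ stop short of her in season $0$, pass her in season $1$ without passing $b$, and complete their routes in season $2$.

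The plan confines each man to a short stretch of his route at the end of each season, and the men must occupy distinct women. A single man with no room, such as one who ranks $b$ immediately before $a$, can spoil it. We show that a pair $(a,b)$ leaves every man enough room with probability $n^{-o(1)}$, so some pair does. For such a pair, we match the men with little room greedily and the rest by Hall's theorem. We also reserve a stretch of route that a man must traverse in each season, whichever matchings are chosen. Expansion of these stretches gives the required reachability.

\section{Arbitrary Markets}\label{sec-hard}

\begin{thm}[Inapproximability]\label{hard}
For every fixed $\eps>0$, it is NP-hard to distinguish instances with $\dv(\PM,\mu)\le1$ from instances with $\dv(\PM,\mu)\ge n^{1-\eps}$, even if all men's lists are complete.
\end{thm}

Since a schedule can be verified in polynomial time, we obtain the following.

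\begin{cor}
For every fixed $k\ge1$, deciding whether $\dv(\PM,\mu)\le k$ is NP-complete. Unless $\mathrm{P}=\mathrm{NP}$, there is no $\eps>0$ for which the divorce number can be approximated within a factor of $n^{1-\eps}$ in polynomial time.
\end{cor}

\subsection{Proof Outline of Theorem~\ref{hard}}

We start from Example~\ref{cyclic}. There, every season moves equally many men past each point of the circle, and only one past the woman who divorces. Hence many seasons are needed. This is the counting argument of \citet{Gon14}, and we show that it survives the insertion of a small gadget into the circle.

The gadget encodes a directed graph with distinguished vertices $\alpha,\beta,\gamma$. Half of the men who cross the gadget skip $\alpha$, and the other half skip $\beta$. A short run must let the first half move while $\alpha$ is single, and the second half while $\beta$ is single. Keeping either woman single pushes the gadget's own men along a path from her to $\gamma$. As men only move down their lists, the two paths must fit together into a simple path from $\alpha$ through $\beta$ to $\gamma$. Deciding whether such a path exists is NP-complete.

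\begin{thebibliography}{99}

\bibitem[Ashlagi et~al.(2017)]{AKL17}
I.~Ashlagi, Y.~Kanoria, and J.~D. Leshno. Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy}, 125(1):69--98, 2017.

\bibitem[Chen(2019)]{Chen19}
J.~Chen. Reaching stable marriage via divorces is hard. arXiv:1906.12274, 2019.

\bibitem[Deng et~al.(2018)]{DST18}
Y.~Deng, W.~Shen, and P.~Tang. Coalitional permutation manipulations in the Gale-Shapley algorithm. In \emph{Proceedings of AAMAS}, 2018. arXiv:1502.07823.

\bibitem[Dubins and Freedman(1981)]{DF81}
L.~E. Dubins and D.~Freedman. Machiavelli and the Gale-Shapley algorithm. \emph{American Mathematical Monthly}, 88(7):485--494, 1981.

\bibitem[Fortune et~al.(1980)]{FHW80}
S.~Fortune, J.~Hopcroft, and J.~Wyllie. The directed subgraph homeomorphism problem. \emph{Theoretical Computer Science}, 10(2):111--121, 1980.

\bibitem[Gale and Shapley(1962)]{GS62}
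D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem[Gale and Sotomayor(1985)]{GS85}
D.~Gale and M.~Sotomayor. Ms.\ Machiavelli and the stable matching problem. \emph{American Mathematical Monthly}, 92(4):261--268, 1985.

\bibitem[Gonczarowski(2014)]{Gon14}
Y.~A. Gonczarowski. Manipulation of stable matchings using minimal blacklists. In \emph{Proceedings of EC}, 2014. arXiv:1307.7477.

\bibitem[Kobayashi and Matsui(2009)]{KM09}
H.~Kobayashi and T.~Matsui. Successful manipulation in stable marriage model with complete preference lists. \emph{IEICE Transactions on Information and Systems}, E92.D(2):116--119, 2009.

\bibitem[Kobayashi and Matsui(2010)]{KM10}
H.~Kobayashi and T.~Matsui. Cheating strategies for the Gale-Shapley algorithm with complete preference lists. \emph{Algorithmica}, 58(1):151--169, 2010.

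\bibitem[Kupfer(2020)]{Kup20}
R.~Kupfer. The influence of one strategic agent on the core of stable matchings. In \emph{Proceedings of WINE}, 2020. arXiv:1806.04034.

\bibitem[McVitie and Wilson(1971)]{MW71}
D.~G. McVitie and L.~B. Wilson. The stable marriage problem. \emph{Communications of the ACM}, 14(7):486--490, 1971.

\bibitem[Ndiaye et~al.(2021)]{NNV21}
N.~Ndiaye, S.~Norin, and A.~Vetta. Descending the stable matching lattice: How many strategic agents are required to turn pessimality to optimality? In \emph{Proceedings of SAGT}, pages 281--295, 2021.

\bibitem[Pittel(1992)]{Pit92}
B.~Pittel. On likely solutions of a stable marriage problem. \emph{The Annals of Applied Probability}, 2(2):358--401, 1992.

\bibitem[Vaish and Garg(2017)]{VG17}
R.~Vaish and D.~Garg. Manipulating Gale-Shapley algorithm: Preserving stability and remaining inconspicuous. In \emph{Proceedings of IJCAI}, 2017.

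\bibitem[Wilson(1972)]{Wil72}
L.~B. Wilson. An analysis of the stable marriage assignment algorithm. \emph{BIT}, 12:569--575, 1972.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs of the Results from Section~\ref{schedules}}

The \emph{roots} of season $0$ are the women whom nobody leaves in it. The only root of season $t\ge1$ is $h_t$.

\begin{proof}[Proof of Theorem~\ref{char}]
\emph{From a run to a schedule.} Consider a run with complete women's lists that yields $\mu$ after divorces by $h_1,\dots,h_k$. No man $m$ is ever rejected by $\mu(m)$. Hence each season $t$ ends in a perfect matching $\nu_t$, and (S1) holds. A man leaves $w$ in season $t$ exactly when she rejects or divorces him in that season.

During a season $t\ge1$, every woman other than $h_t$ holds a man. So exactly one man is rejected each night until somebody approaches $h_t$, and then the season ends. Thus only the divorced man leaves $h_t$.

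For reachability, let $w$ be a non-root who rejects somebody in season $t$, and let $\tau(w)$ be the last night of the season on which she does so. Let $m$ be a man she rejects on that night, and put $w'=\nu_t(m)$. Then $w'\to w$ is an arc of $D_t$, and $m$ first approaches $w'$ after night $\tau(w)$.

If $w'$ is not a root, then she rejects somebody on the night $m$ arrives or later in the season. This is clear if she already holds a man when he arrives. Otherwise $t=0$ and she has not been approached before, so her rejections are all still to come. Hence $\tau(w')>\tau(w)$. Following such arcs backwards must therefore end at a root, which proves (S2) and (S3).

\emph{From a schedule to a run.} For each $t$, take a breadth-first forest of $D_t$ from the roots. For a non-root $w$ in this forest, let $r_t(w)$ be the $\nu_t$-partner of her parent. By the definition of $D_t$, this man leaves $w$ in season $t$. Let the list of $w$ begin with
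\[
\nu_k(w),\ r_k(w),\ \nu_{k-1}(w),\ r_{k-1}(w),\ \dots,\ \nu_0(w),\ r_0(w),
\]
skipping undefined and repeated entries, and continue in the prescribed order. Only $h_t$ asks for a divorce after season $t-1$, and nobody asks after season $k$.

Let $V_t(w)$ consist of $\nu_t(w)$ and the men who leave $w$ in season $t$. By (S1), a man who leaves $w$ in season $t$ is not $\nu_u(w)$ for any $u\ge t$, and is not $r_u(w)$ for any $u>t$. So within $V_t(w)$, the woman $w$ ranks $\nu_t(w)$ first and $r_t(w)$, if defined, second.

We show by induction on $t$ that season $t$ ends in $\nu_t$. As long as no man $m$ has been rejected by $\nu_t(m)$, all suitors of each woman $w$ in this season lie in $V_t(w)$. She does not reject the best member of $V_t(w)$ in favour of another, and the man divorced by $h_t$ is not $\nu_t(h_t)$. Hence no $m$ is rejected by $\nu_t(m)$ in this season. The season thus ends in a perfect matching $\nu'$ with $\nu'(w)\in V_t(w)$ for all $w$.

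Call $w$ \emph{correct} if $\nu'(w)=\nu_t(w)$. A root $w$ is correct, since $V_t(w)$ contains only $\nu_t(w)$ and, if $t\ge1$, the divorced man. Suppose that the parent of a non-root $w$ is correct. Then $r_t(w)$ has reached that parent, so $w$ rejected him during this season. She can only have done so in favour of $\nu_t(w)$, so she is correct too. Thus every woman in the forest is correct. A woman outside the forest starts the season with $\nu_t(w)$, by (S2) and (S3), and never rejects him. Hence $\nu'=\nu_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{blacklists}]
No woman $w$ can blacklist $\mu(w)$. Blacklisting another man $m$ has the same effect on the outcome as deleting $w$ from his list. This deletes the arc $\mu(m)\to w$ from the envy graph, if it is there. By Theorem~\ref{char} with $k=0$, the blacklist number is therefore the least number of arcs whose deletion leaves every woman reachable from a woman of in-degree zero.

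Each source component must contain a woman whose entering arcs are all deleted. Conversely, it suffices to do this for one woman in each source component, because shortest paths from the set of chosen women use no deleted arc.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{obstruction}]
Suppose that there is a $k$-schedule with $k\le1$, and let $a$ be a root of season $0$. Applying the assumption to $(a,w)$ and $(w,a)$, for any $w\ne a$, gives two distinct men who envy $a$. Both must leave her after season $0$, so $k=1$ and $h_1\ne a$. Take a man $m$ with $a\succ_m h_1\succ_m\mu(m)$. Since $\nu_0(m)\succeq_m a$, he leaves $h_1$ in season $1$ and is not $\nu_0(h_1)$. This contradicts (S3).
\end{proof}

\subsection{Proof of Theorem~\ref{random}}

Throughout, $n$ is large in terms of $K$, and implied constants depend only on $K$. We use the Chernoff bounds for a sum $S$ of independent indicators:
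\[
\Pr[S\le\mathbb{E}S/2]\le e^{-\mathbb{E}S/8},\qquad \Pr[S\ge z]\le2^{-z}\quad\text{for }z\ge6\,\mathbb{E}S.
\]
Write $x_{mw}$ for the score that $m$ gives $w$, and put $y_m=x_{m\mu(m)}$ and $\eta=n^{-0.1}$. Call $m$ \emph{deep} if $y_m\ge\eta$. We reduce both cases of the theorem to the following statement.

\begin{prop}\label{master}
Let $\mu$ be a fixed perfect matching, and let $X\subseteq M\times W$ be a fixed set containing its pairs. Let the scores $x_{mw}$ of the pairs in $X$ be fixed, and let the men's other scores be independent, with densities between $1/K$ and $K$. Assume that
\begin{enumerate}
\item every participant is in at most $n^{0.1}$ pairs of $X$;
\item $x_{mw}>y_m$ for all $(m,w)\in X$ with $w\ne\mu(m)$;
\item at least $n/2$ men are deep.
\end{enumerate}
Then with probability $1-o(1)$, uniformly in these data, there is a $2$-schedule with $h_1\ne h_2$, we have $\dv(\PM,\mu)=2$, and $\bl(\PM,\mu)\ge\sum_m y_m/(3K)$.
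\end{prop}

\begin{proof}
\emph{Step 1: The lower bounds.}
Each $e(w)$ is a sum of independent indicators with mean at least $(\sum_m y_m-n^{0.1})/K$, and $\sum_m y_m\ge n^{0.9}/2$. The Chernoff bound, a union bound and Corollary~\ref{blacklists} give the bound on $\bl$.

For distinct women $a,b$, call a deep man $m$ a \emph{witness} for $(a,b)$ if
\[
x_{mb}\in[\eta/5,\,2\eta/5]\qquad\text{and}\qquad x_{ma}\in[3\eta/5,\,4\eta/5].
\]
A witness has $b\succ_m a\succ_m\mu(m)$. The expected number of witnesses is at least $(n/2-2n^{0.1})(\eta/(5K))^2=\Omega(n^{0.8})$. So a given pair has fewer than two witnesses with probability $e^{-\Omega(n^{0.8})}$. By a union bound and Corollary~\ref{obstruction}, $\dv\ge2$ with probability $1-o(1)$.

\medskip\noindent
\emph{Step 2: Choosing the two women.}
Let $a,b$ be distinct women whose $\mu$-partners are deep. The \emph{marks} of a man $m$ are those of $x_{ma},x_{mb}$ that are smaller than $y_m$. They cut $[0,y_m]$ into one, two or three \emph{gaps}. Let $\delta_m$ be the length of the shortest gap. Call $m$ \emph{active} if he is deep or has a mark, and let $Q(\delta)$ be the number of active men with $\delta_m<\delta$.

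Let $\delta\le\eta$. An active man with $\delta_m<\delta$ has a mark within $\delta$ of $0$, of $y_m$, or of his other mark. Pairs in $X$ give no marks. Hence this event has probability at most $6K\delta$, independently for different men. Call $(a,b)$ \emph{promising} if
\begin{enumerate}[label=(P\arabic*)]
\item $Q(\sqrt{\ln n}/n)=0$, and $\delta_{\mu(a)},\delta_{\mu(b)}\ge n^{-0.15}$;
\item $Q((\ln n)^2/n)\le(\ln n)^3$ and $Q(n^{-0.2})\le n^{0.82}$;
\item $(a,b)$ has at least two witnesses.
\end{enumerate}
The probability of (P1) is at least
\[
\bigl(1-6K\sqrt{\ln n}/n\bigr)^n\bigl(1-6Kn^{-0.15}\bigr)^2\ge e^{-7K\sqrt{\ln n}}.
\]
By the Chernoff bounds, (P2) or (P3) fails with probability $e^{-\Omega((\ln n)^3)}$. So $(a,b)$ is promising with probability at least $n^{-1/2}$. In Steps 3--5 we prove the following.
\begin{quote}
$(\ast)$ Conditional on any values of the scores given to $a$ and $b$ that make $(a,b)$ promising, there is a $2$-schedule with $h_1=b$ and $h_2=a$ with probability $1-o(1/\ln n)$.
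\end{quote}
This suffices. There are at least $\lfloor n/4\rfloor$ disjoint pairs of women with deep partners, and disjoint pairs are promising independently. Fix a subfamily whose probabilities of being promising add up to a number in $[\ln n,\ln n+1]$. The probability that none of its pairs is promising is at most $1/n$. The probability that one of them is promising but has no such schedule is at most $(\ln n+1)\cdot o(1/\ln n)=o(1)$.

\medskip\noindent
\emph{Step 3: Five random graphs.}
Condition as in $(\ast)$, and fix two witnesses $p,q$. The men $p,q,\mu(a),\mu(b)$ are distinct and active, and each has $\delta_m\ge n^{-0.15}$. Let $A$ be the set of active men, and put
\[
W'=W\setminus\{a,b\},\qquad U=\mu(A)\setminus\{a,b\}.
\]
Then $|U|=|A|-2\ge n/2-2$.

For $m\in A$ we choose two gaps $G^-$ and $G^+$. If $x_{ma}$ is a mark, they are the gaps that end and begin at $x_{ma}$, respectively. Otherwise both are his first gap. Let $C_0(m),Z_0(m),C_1(m)$ be the first three fifths of $G^-$, and let $Z_1(m),C_2(m)$ be the last two fifths of $G^+$, all taken as open intervals. Each has length at least $\delta_m/5$, and they occur in $(0,y_m)$ in the order
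\[
C_0(m)<Z_0(m)<C_1(m)<Z_1(m)<C_2(m).
\]
By construction:
\begin{quote}
$(\dagger)$ If $x_{ma}$ is a mark, then it lies between $Z_0(m)$ and $Z_1(m)$. The score $x_{mb}$ never lies in or between these two intervals.
\end{quote}
For each $J\in\{C_0,Z_0,C_1,Z_1,C_2\}$, the \emph{$J$-graph} joins $m\in A$ to $w\in W'$ if $x_{mw}\in J(m)$. In each of these graphs, the pairs outside $X$ are edges independently, each with probability at least $\delta_m/(5K)$.

Call $m\in A$ \emph{cramped} if $\delta_m<n^{-0.2}$, and \emph{roomy} otherwise. By (P2), at most $n^{0.82}$ men are cramped. Let $B$ be the set of roomy men other than $p,q,\mu(b)$, so that $|B|\ge n/3$. Put $s=\lceil n^{0.3}\rceil$. With probability $1-e^{-n^{\Omega(1)}}$, all five graphs have the following properties.
\begin{enumerate}[label=(F\arabic*)]
\item There is an edge between any $s$ roomy men and any $s$ women of $W'$.
\item Every woman of $W'$ has more than $2s$ neighbours in $B$.
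\item Each of $p,\mu(b),\mu(a)$ has at least $2n^{0.82}$ neighbours in $U$.
\end{enumerate}
Indeed, two sets as in (F1) span at least $s^2/2$ pairs outside $X$. So (F1) fails in a given graph with probability at most $n^{2s}\exp(-s^2n^{-0.2}/(10K))$. The expected numbers of neighbours in (F2) and (F3) are $\Omega(n^{0.8})$ and $\Omega(n^{0.85})$, so these follow from the Chernoff bound.

\medskip\noindent
\emph{Step 4: The intermediate matchings.}
We claim that with probability $1-o(1/\ln n)$, the $Z_0$-graph has a perfect matching between $A\setminus\{p,q\}$ and $U$, and the $Z_1$-graph has one between $A\setminus\{p,\mu(b)\}$ and $U$. The argument is the same for both.

Reveal the scores of the cramped men one man at a time, and match each to an unused neighbour in $U$. When $m$ is considered, at least $n/3$ unused women of $U$ are not paired with him in $X$. So he has no such neighbour with probability at most $\exp(-n\delta_m/(15K))$. By (P1) and (P2), the total failure probability is at most
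\[
(\ln n)^3e^{-\sqrt{\ln n}/(15K)}+n\,e^{-(\ln n)^2/(15K)}=o(1/\ln n).
\]

There remain a set $A'\supseteq B$ of roomy men and a set $U'$ of women, of equal size $n'\ge n/3$. The set $U'$ is independent of the roomy men's scores. So with probability $1-e^{-n^{\Omega(1)}}$, every man of $A'$ has more than $s$ neighbours in $U'$. By (F2), every woman of $U'$ has more than $s$ neighbours in $A'$. If Hall's condition failed, there would be nonempty sets $S\subseteq A'$ and $S'\subseteq U'$ with no edge between them and with $|S|+|S'|>n'$. The degree bounds give $|S|,|S'|<n'-s$, and hence $|S|,|S'|>s$. This contradicts (F1), and the claim follows.

Take any two such perfect matchings. Extend the first to $\nu_0$ by
\[
\nu_0(p)=a,\qquad\nu_0(q)=b,
\]
and the second to $\nu_1$ by
\[
\nu_1(p)=a,\qquad\nu_1(\mu(b))=b.
\]
In both, match every inactive man with his $\mu$-partner. Put $\nu_2=\mu$, $h_1=b$ and $h_2=a$.

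\medskip\noindent
\emph{Step 5: This is a schedule.}
Condition (S1) follows from the order of the intervals. For $q$ we also use $x_{qb}<x_{qa}$ and $(\dagger)$.

Only active men envy $a$ or $b$. Every man other than $p$ who envies $a$ is strictly before her in $\nu_0$ and strictly after her in $\nu_1$. This follows from $(\dagger)$, using also that $q$ prefers $b$ to $a$ and that $\mu(b)$ completes his route in season $1$. So nobody leaves $a$ in season $0$, and $p$ is the one man who leaves her in season $2$. In season $1$, the man $q$ leaves $b$, the man $p$ does not move, and $\mu(b)$ ends at $b$. By $(\dagger)$, no other man leaves $b$ in that season.

It remains to prove reachability. For $t=0,1,2$, let $\rho_t$ be $a,b,a$, respectively, so that $\nu_t(\rho_t)$ is $p,\mu(b),\mu(a)$. This man, and every man in $B$, leaves all of his neighbours in the $C_t$-graph during season $t$. Let $\mathcal R$ be the set of women reachable from $\rho_t$ in $D_t$.

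By (F3), $\mathcal R$ contains at least $2n^{0.82}$ women of $U$. Their $\nu_t$-partners are active, and all but at most $n^{0.82}+3$ active men are in $B$. So at least $s$ men of $B$ have their $\nu_t$-partners in $\mathcal R$. By (F1), fewer than $s$ women of $W'$ lie outside $\mathcal R$. Hence at most $s+1$ men have their $\nu_t$-partners outside $\mathcal R$. By (F2), every woman of $W'$ has a $C_t$-neighbour in $B$ whose partner is in $\mathcal R$. Thus $W'\subseteq\mathcal R$.

Finally, $b$ is reachable from $a$ in $D_0$, because $p$ leaves $b$ in season $0$. The partner of $a$ does not change in season $1$, and that of $b$ does not change in season $2$. This proves (S2) and (S3), and hence $(\ast)$.
\end{proof}

For the $W$-optimal stable matching, we need to know that computing it reveals few of the men's scores. Sharper estimates are known for uniform preferences \citep{Wil72,Pit92}. We adapt the standard deferred-decision argument to bounded densities.

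\begin{lemma}\label{sparse}
Run the women-proposing algorithm on a $K$-bounded random market, and let $\mu$ be its outcome. With probability $1-o(1)$, every participant takes part in at most $n^{0.1}$ proposals, and at least $n/2$ men have $y_m\ge c/\ln n$, where $c=c(K)>0$.
\end{lemma}

\begin{proof}
Let proposals be made one at a time, by the first free woman in a fixed order. We reveal scores only when they are needed. Put $\Gamma=K^4$.

Suppose that a woman has made $j$ proposals. Given the history, her remaining scores are independent, and are conditioned only to exceed her last revealed score $\xi$ (take $\xi=0$ if $j=0$). The probability that a given remaining man is next is $\int_\xi^1\theta(z)S(z)\,dz$. Here $\theta$ is the hazard rate of her score for him, and $S(z)$ is the conditional probability that all her remaining scores exceed $z$. Every such hazard rate lies between $K^{-2}/(1-z)$ and $K^2/(1-z)$. So each remaining man is next with probability between $1/(\Gamma(n-j))$ and $\Gamma/(n-j)$.

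For each man $m$, take independent uniform variables $u_{m,1},u_{m,2},\dots$ on $[0,1]$. When his $i$th proposal comes from $w$, generate $x_{mw}$ by applying its inverse distribution function to $u_{m,i}$. Then $u_{m,i}/K\le x_{mw}\le Ku_{m,i}$. Put
\[
T=\lceil2\Gamma n\ln n\rceil,\qquad d=\lceil12\Gamma T/n\rceil=\Theta(\ln n),\qquad\sigma=\frac1{10d}.
\]
Call $m$ \emph{calm} if $u_{m,1},\dots,u_{m,d}\ge\sigma$. Men are calm independently, each with probability at least $0.9$. So with probability $1-o(1)$, at least $0.8n$ men are calm.

Interrupt the run as soon as (i) it has made $T$ proposals without finishing, (ii) some man has received $d$ proposals, or (iii) some woman has made $\lfloor n^{0.1}\rfloor$ proposals. We show that each cause of interruption has probability $o(1)$.

For (i), an unfinished run has a man who has received no proposal. Such a man receives the next one with probability at least $1/(\Gamma n)$. So (i) has probability at most $n(1-1/(\Gamma n))^T\le1/n$.

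For (ii), before the interruption each proposal goes to a given man with conditional probability at most $2\Gamma/n$. The number he receives is dominated by a binomial variable with mean $2\Gamma T/n\le d/6$. So (ii) has probability at most $n2^{-d}=o(1)$.

For (iii), fix a woman $w$. Call a man \emph{open} if all the variables that he has used so far are at least $\sigma$. Calm men stay open until the interruption. Call a proposal of $w$ \emph{lucky} if it goes to an open man $m$, as his $i$th proposal, and
\[
u_{m,i}<\sigma/K^2,\qquad u_{m,i+1},\dots,u_{m,d}\ge\sigma.
\]
In that case $x_{mw}<\sigma/K$, while his other scores up to the interruption are at least $\sigma/K$. So $w$ makes no further proposal before the interruption.

Just before a proposal of $w$, condition on the history and on all the variables $u_{m,i}$ of the men to whom she has already proposed. This determines which of her earlier proposals were lucky, and leaves the unused variables of the other men uniform. If at least $0.8n$ men are open, then the proposal is lucky with probability at least
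\[
\frac{0.8n-n^{0.1}}{\Gamma n}\cdot\frac{\sigma}{K^2}\cdot0.9=\Omega(1/\ln n).
\]
Hence the probability that at least $0.8n$ men are calm and yet $w$ causes (iii) is at most $(1-\Omega(1/\ln n))^{\lfloor n^{0.1}\rfloor-1}=o(1/n)$. A union bound over $w$ completes this case.

If the run is not interrupted, then the bound on proposals holds, and every calm man has $y_m\ge\sigma/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{random}]
In case (a), let $X$ consist of the pairs of $\mu$, and condition on their scores. Independently, each man has $y_m\ge1/(4K)$ with probability at least $3/4$. So with probability $1-o(1)$, Proposition~\ref{master} applies and $\sum_m y_m=\Omega(n)$.

In case (b), let $X$ be the set of pairs between which the women-proposing algorithm makes a proposal. Condition on the women's scores, on $X$, and on the men's scores for the pairs in $X$. The algorithm inspects no other scores, so these remain independent and keep their distributions. Each man ends with his best proposer, so $x_{mw}>y_m$ for his other pairs in $X$. By Lemma~\ref{sparse}, with probability $1-o(1)$, Proposition~\ref{master} applies and $\sum_m y_m=\Omega(n/\ln n)$.

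This proves Parts 1 and 3. Part 2 follows from Theorem~\ref{char} with $k=2$. For the algorithm, try every ordered pair $(a,b)$, form the $Z_0$- and $Z_1$-graphs, compute the perfect matchings of Step~4 if they exist, and test whether the result is a schedule. None of this requires knowing $X$, and Step~5 applies to any choice of the two matchings.
\end{proof}

\subsection{Proof of Theorem~\ref{hard}}

\citet{FHW80} prove that the following problem is NP-complete: given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Adding a new vertex $\beta$ with arcs $t_1\to\beta\to s_2$ reduces it to the problem that we use:
\begin{quote}
Given a directed graph $G=(V,E)$ and distinct vertices $\alpha,\beta,\gamma$, is there a simple path from $\alpha$ to $\gamma$ through $\beta$?
\end{quote}
We may assume that $G$ has no loops and that no arc enters $\alpha$. Let $\ell=|V|+|E|-1$, and let $N\ge2$ be a parameter.

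\paragraph{The instance.}
Every vertex and every arc of $G$ is a woman. There are $2N$ further women $R_1,\dots,R_{2N}$. We write $R_0=\gamma$ and take these indices modulo $2N+1$. The \emph{hub} consists of the $\ell$ women of $V\cup E$ other than $\gamma$. Place the women clockwise on a circle: first $R_0,R_1,\dots,R_{2N}$, and then the hub in any fixed order.

There are $\ell$ \emph{graph men} and $2N+1$ \emph{ring men}, with the following routes.
\begin{itemize}
\item For each vertex $x\ne\gamma$, the route of the graph man $m_x$ consists of the arcs leaving $x$, in any order, followed by $x$.
\item For each arc $f=(x,y)$, the route of the graph man $m_f$ is $y,f$.
\item For $0\le i\le2N$, the route of the ring man $g_i$ runs clockwise from $R_i$ to $R_{i-1}$, except that $g_1,\dots,g_N$ skip $\beta$ and $g_{N+1},\dots,g_{2N}$ skip $\alpha$.
\end{itemize}
The last women on the routes are distinct, and they define the target $\mu$. Complete the lists arbitrarily. We have $n=2N+1+\ell$.

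\begin{lemma}\label{yes}
If $G$ has a simple path $P$ from $\alpha$ to $\gamma$ through $\beta$, then $\dv(\PM,\mu)\le1$.
\end{lemma}

\begin{proof}
Let $P'$ be the part of $P$ from $\beta$ to $\gamma$. Define $\nu_0$ as follows.
\begin{itemize}
\item $\nu_0(g_{N+1})=\beta$, and $\nu_0(g_i)=R_{i+N}$ for all $i\ne N+1$.
\item For each arc $f=(x,y)$ of $P'$, let $\nu_0(m_x)=f$ and $\nu_0(m_f)=y$.
\item All other graph men have their $\mu$-partners.
\end{itemize}
The ring men occupy $\beta,R_1,\dots,R_{2N}$, and the men in the second item occupy the other vertices and the arcs of $P'$. So $\nu_0$ is a perfect matching that places every man on his route. We check (S2) and (S3) for $\nu_1=\mu$ and $h_1=\beta$.

Since no arc enters $\alpha$, only $g_1,\dots,g_N$ envy her, and in $\nu_0$ they have not reached the hub. So nobody leaves $\alpha$ in season $0$. For each arc $f=(x,y)$ of $P$ before $\beta$, the men $m_x$ and $m_f$ give the arcs $x\to f\to y$ of $D_0$. Hence $\beta$ is reachable from $\alpha$. The ring men give the arcs
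\[
\beta\to R_{2N}\to R_{2N-1}\to\dots\to R_0.
\]
The partner $g_{N+2}$ of $R_1$ has left every hub woman except $\alpha$. So all women are reachable, and (S2) holds.

The men who envy $\beta$ are $g_{N+1},\dots,g_{2N}$ and the men $m_f$ for arcs $f$ entering $\beta$. No such arc is on $P'$. So all of these men are past $\beta$ in $\nu_0$, except for her partner $g_{N+1}$. For each arc $f=(x,y)$ of $P'$, the men $m_x$ and $m_f$ give the arcs $x\to f\to y$ of $D_1$. Thus all vertices and arcs of $P'$, including $R_0$, are reachable from $\beta$. The ring men give the arcs $R_j\to R_{j-1}$ for all $j$. No other woman changes partner, so (S3) holds.
\end{proof}

A \emph{placement} assigns the graph men to distinct women on their routes. It \emph{avoids} a woman if it assigns nobody to her. Two placements are \emph{comparable} if all graph men weakly prefer the same one of them, which we call the \emph{earlier} one.

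\begin{lemma}\label{paths}
If there are two comparable placements, one avoiding $\alpha$ and the other avoiding $\beta$, then $G$ has a simple path from $\alpha$ to $\gamma$ through $\beta$.
\end{lemma}

\begin{proof}
Suppose that a placement avoids a vertex $x\ne\gamma$. Then $m_x$ is at an arc $f=(x,y)$, so $m_f$ is at $y$. If $y\ne\gamma$, then $m_y$ is at an arc leaving $y$, and so on. No vertex repeats, since the first repeated vertex would either be the avoided vertex or have two men assigned to it. We obtain a simple path from $x$ to $\gamma$ such that, for each of its arcs $f$, the man $m_f$ is at the head of $f$.

Let $P_\alpha$ and $P_\beta$ be the paths obtained in this way from the two placements. The head of $f$ is the first choice of $m_f$. So for every arc $f$ of either path, $m_f$ is at the head of $f$ in the earlier placement. Hence two arcs of $P_\alpha\cup P_\beta$ with the same head coincide. Tracing both paths backwards from $\gamma$ shows that one is a final segment of the other. Since no arc enters $\alpha$, the path $P_\beta$ is a final segment of $P_\alpha$.
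\end{proof}

\begin{lemma}\label{no}
If $G$ has no simple path from $\alpha$ to $\gamma$ through $\beta$, then $\dv(\PM,\mu)\ge N/(\ell+1)-1$.
\end{lemma}

\begin{proof}
Consider a run that yields $\mu$ after divorces by $h_1,\dots,h_k$. By Theorem~\ref{timing}, we may carry out season $0$ by introducing the men one at a time, graph men first, and letting each chain of rejections finish before the next man enters. Let $h_0$ be the woman at whom the last chain ends. She has had no suitor before that moment, so nobody leaves her in season $0$.

Call a season $t$ \emph{busy} if $t=0$ or some ring man is rejected or divorced in it. Every busy season $t$ has a moment at which the graph men form a placement that avoids $h_t$. For $t=0$, take the moment before the first ring man enters. For $t\ge1$, take the moment after a ring man is rejected or divorced, when the other $n-1$ men are held by the $n-1$ women other than $h_t$. Men only move down their lists, so any two of these placements are comparable. By Lemma~\ref{paths}, at most one of $\alpha,\beta$ occurs as $h_t$ for a busy season $t$.

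We now follow the ring men around the circle, regarding $g_i$ as starting at $R_i$. A \emph{cut} is the space between two adjacent women. Let $\phi_t(z)$ be the number of ring men who cross the cut $z$ in season $t$. Each ring man crosses each cut at most once in the whole run.

At the start, and at the end of every season, the ring men occupy $n-\ell$ distinct women. So at these times, an interval of $j$ women on the circle contains between $j-\ell$ and $j$ ring men. The change in this number during season $t$ is the difference between the values of $\phi_t$ at the two ends of the interval. Therefore
\begin{equation}\label{flux}
|\phi_t(z)-\phi_t(z')|\le\ell\qquad\text{for all cuts }z,z'.
\end{equation}

Let $z_t$ be the cut just after $h_t$. A ring man who crosses $z_t$ in season $t$ either leaves $h_t$ in that season or skips her. At most one man leaves her. Thus $\phi_t(z_t)\le1+J_t$, where $J_t$ counts those who skip her. If $J_t>0$, then season $t$ is busy and $h_t\in\{\alpha,\beta\}$. Only one of these two women can occur in this way, and she is skipped by exactly $N$ men, once each. So $\sum_tJ_t\le N$.

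Let $z^*$ be the cut just after $R_{2N}$, which is crossed by $g_1,\dots,g_{2N}$. By \eqref{flux},
\[
2N=\sum_{t=0}^k\phi_t(z^*)\le\sum_{t=0}^k(\ell+1+J_t)\le(k+1)(\ell+1)+N.
\]
Hence $k+1\ge N/(\ell+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
Fix an integer $c>\max\{1,1/\eps\}$ and take $N=(\ell+1)^c$. The instance can be built in polynomial time, and $n\le3N$. If the path exists, then $\dv(\PM,\mu)\le1$ by Lemma~\ref{yes}. Otherwise, Lemma~\ref{no} gives
\[
\dv(\PM,\mu)\ge N^{1-1/c}-1\ge(n/3)^{1-1/c}-1\ge n^{1-\eps}.
\]
The last inequality holds once $G$ is large enough, which we ensure by adding isolated vertices.
\end{proof}

\end{document}
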